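# Rough Volatility Reveals the Drift in Fractional Brownian Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fractional Black–Scholes market with time-varying volatility, options are priced by a change of measure that removes the drift. The high-frequency theory of Lahiri and Sen (2017) asks only that the volatility be bounded. We show that the pricing argument does not extend to that class, and that its failure is visible in the data.

Let the Hurst parameter $H>1/2$ be known and the drift constant. Let the volatility be deterministic, bounded, and bounded away from zero. The drift can be estimated consistently from $N$ equally spaced prices on a fixed interval if and only if the volatility lies outside the Sobolev space of order $H-1/2$. One estimator, which does not know the volatility, works in all such cases. If the drift differs from the interest rate, these are exactly the cases with no risk-neutral measure.

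When the log-volatility is an independent, unobserved fractional Brownian motion of known index $\beta<H-1/2$, no estimator of the drift converges faster than $N^{-(H-1/2-\beta)/(1+2\beta)}$. We construct an estimator attaining this rate for $1/2<H<3/4$.

## 1. Introduction

Fractional Brownian motion (fBm) with $H>1/2$ is a standard way to give returns long memory. Elliott and van der Hoek (2003) based a pricing theory on it, using the Wick–Itô–Skorohod integral. Lahiri and Sen (2017) extended the call price to a time-varying volatility $\sigma_t$. They also proved a central limit theorem for the quadratic variation when $1/2<H<3/4$ and $\sigma$ is bounded. The drift $\mu$ drops out of both parts of their paper. The limit theorem sets it to zero. The pricing argument removes it by Girsanov's theorem, under an integrability proviso on $(\mu-r)/\sigma$.

For Brownian motion the proviso is automatic once $\sigma$ is bounded away from zero. For the same reason, the drift cannot be learnt on a fixed interval, however often the price is sampled (Merton, 1980). Work on fractional models commonly follows this pattern. Drift parameters are estimated over a long horizon (Kleptsyna and Le Breton, 2002; Hu and Nualart, 2010) or under small noise (Gloter and Yoshida, 2025). On a fixed interval the drift is treated as a nuisance (Takabatake, 2022). One might therefore hope to drop the proviso, so that pricing and estimation apply to the same volatilities.

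We have two aims. The first is to locate the obstruction. For deterministic $\sigma$ between positive constants and $\mu\ne r$, the proviso says that $\sigma$ has Sobolev regularity $H-1/2$. This much follows from the classical Cameron–Martin theorem. We prove that whenever this regularity fails, $\mu$ can be recovered from discrete prices without knowing $\sigma$ (Theorem 5.1).

The second aim is to find how fast. Suppose that $\log\sigma$ is an independent fBm of known index $\beta<H-1/2$, rough as in Gatheral, Jaisson and Rosenbaum (2018). We prove the lower bound
$$\delta_N=N^{-(H-1/2-\beta)/(1+2\beta)}$$
for every $H>1/2$ (Theorem 5.2), and attain it for $H<3/4$ (Theorem 5.3). We know of no earlier result of this kind for the drift.

The mechanism is as follows. Dividing returns by the volatility turns a constant drift into the rough signal $\mu/\sigma_t$. When $H>1/2$, fractional noise is weak at high frequencies, so this signal stands out. An unknown volatility, however, can be resolved only down to the scale $N^{-1/(1+2\beta)}$. The same scale governs inference on the roughness itself in Chong, Hoffmann, Liu, Rosenbaum and Szymanski (2022). A related gain of identifiability, caused there by correlation, appears for mixed fBm in Chong, Delerue and Mies (2022). Our variance bound is of the type proved by Arcones (1994). The cancellation of a common long-memory term in Section 5.3 is borrowed from fractional cointegration (Robinson, 1994).

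Section 2 gives the model, and Section 3 the facts we need about the integral. Section 4 treats the risk-neutral measure. Section 5 contains the three theorems, and Section 6 concludes. Auxiliary estimates are in the Appendix.

## 2. Model

Let $B$ be an fBm with $H\in(1/2,1)$, and put $\alpha=H-1/2$. The bond is $e^{rt}$, and the stock solves
$$dS_t=\mu S_t\,dt+\sigma_tS_t\,dB_t,\qquad 0\le t\le1,$$
in the Wick–Itô–Skorohod sense, with $\mu$ and $r$ constant. The solution is $S_t=S_0e^{X_t}$, where
$$X_t=\mu t+\int_0^t\sigma_s\,dB_s-\tfrac12\|\sigma1_{[0,t]}\|_H^2 \tag{2.1}$$
and $\|f\|_H^2$ is the variance of $\int f\,dB$. Lahiri and Sen write this variance as $\int(Mf)^2$. We use one of two assumptions.

**(D)** $\sigma$ is deterministic and measurable, with $0<\inf\sigma\le\sup\sigma<\infty$.

**(R)** $\sigma=e^Z$ and $Z=z_0+\nu W$. Here $z_0\in\mathbb R$, $\nu>0$, and $W$ is an fBm of index $\beta$ independent of $B$.

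Under (R), formula (2.1) is read conditionally on $W$. Almost every path then satisfies (D), and probabilities average over the path.

Write $X(I)$ and $B(I)$ for increments over an interval $I$. We observe only the returns
$$\eta_k=X(I_k),\qquad I_k=((k-1)/N,\,k/N],\qquad 1\le k\le N.$$
Given $\sigma$, they are Gaussian with covariance matrix $\Sigma_{kl}=\langle\sigma1_{I_k},\sigma1_{I_l}\rangle_H$. Constants $c,C>0$ may depend on the model but never on $N$. We write $\|\cdot\|_2$ for the norm of a function on $(0,1)$, and $\|\cdot\|_{L^p}$ for that of a random variable.

## 3. Regarding the Wiener integral and the Wick correction

### 3.1. Two norms

The inner product is
$$\langle f,g\rangle_H=H(2H-1)\iint f(s)g(t)|s-t|^{2H-2}\,ds\,dt .$$
Its norm is a multiple of the homogeneous Sobolev norm of order $-\alpha$. For every interval $I$,
$$\|f1_I\|_H\le C|I|^\alpha\|f1_I\|_2,\qquad \|f1_I\|_H\le C\|f\|_H. \tag{3.1}$$
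The first bound is Schur's test. The second is the multiplier property of indicators in Sobolev spaces of order less than $1/2$ in absolute value (Strichartz, 1967).

Define
$$\|u\|_*=\sup\Big\{\int_0^1ug:\ g\in L^2(0,1),\ \|g\|_H\le1\Big\},\qquad [u]^2=\int_0^1\!\!\int_0^1\frac{|u(s)-u(t)|^2}{|s-t|^{2H}}\,ds\,dt .$$
Duality and the Sobolev extension and embedding theorems (Di Nezza, Palatucci and Valdinoci, 2012) give
$$\|u\|_*^2\asymp\|u\|_2^2+[u]^2. \tag{3.2}$$
Let $\mathcal H^\alpha$ be the Sobolev space on which these are finite. By the Cameron–Martin theorem, the laws of $B$ and $B+\int_0^\cdot u$ on $[0,1]$ are equivalent if $u\in\mathcal H^\alpha$ and singular otherwise (see Decreusefond and Üstünel, 1999).

### 3.2. Removing the Wick correction

**Lemma 3.1.** *Under (D) or (R) there is a probability $\mathbb Q$, equivalent to $\mathbb P$ and independent of $\mu$ and $N$, with the following property. Under $\mathbb Q$ the volatility keeps its law, and $X_t=\mu t+\int_0^t\sigma\,d\tilde B$ for an $H$-fBm $\tilde B$ independent of $\sigma$.*

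*Proof.* The last term of (2.1) equals $-\int_0^t\sigma_s\kappa_s\,ds$, where
$$\kappa_s=H(2H-1)\int_0^s\sigma_u(s-u)^{2H-2}\,du .$$
Since $\sigma$ is bounded, $\kappa$ is Hölder of order $2\alpha$, so $\kappa\in\mathcal H^\alpha$. Apply the Cameron–Martin theorem, conditionally on $\sigma$, to $\tilde B=B-\int_0^\cdot\kappa$. ∎

Events of small probability under one measure have uniformly small probability under the other. **All proofs in Sections 5 and 6 are therefore carried out under $\mathbb Q$**, and there we write $B$ for $\tilde B$.

## 4. On the existence of a risk-neutral measure

Following Lahiri and Sen, call a probability equivalent to $\mathbb P$ *risk-neutral* if it makes $B_t+\int_0^t(\mu-r)/\sigma_s\,ds$ an fBm.

**Proposition 4.1.** *Under (D), with $\mu\ne r$, a risk-neutral measure exists if and only if $\sigma\in\mathcal H^\alpha$.*

*Proof.* By the Cameron–Martin theorem the condition is $1/\sigma\in\mathcal H^\alpha$. Under (D), $[1/\sigma]\asymp[\sigma]$. ∎

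Hölder continuity of any order above $\alpha$ is sufficient, but order $\alpha$ is not. For a large constant $c_0$, take
$$\sigma_t=c_0+\sum_{j\ge1}2^{-j\alpha}\cos(2^{j+1}\pi t).$$
This function is $\alpha$-Hölder and satisfies (D). Parseval's identity gives
$$[\sigma]^2\ge c\sum_j2^{-2j\alpha}\int_0^{1/2}x^{-1-2\alpha}\sin^2(2^j\pi x)\,dx=\infty .$$
Under (R), almost every path lies in $\mathcal H^\alpha$ if $\beta>\alpha$, and outside it if $\beta<\alpha$ (Ciesielski, Kerkyacharian and Roynette, 1993).

The failure has a financial meaning. A Wick-financing portfolio that holds the deterministic discounted amount $g(t)$ in the stock has discounted gain $(\mu-r)\int g+\int g\sigma\,dB$. If $\mu\neq r$ and $\|1/\sigma\|_*=\infty$, such gains can converge to $1$ in $L^2$ at zero initial cost.

## 5. Estimation of the drift from discrete observations

### 5.1. Deterministic $\sigma_t$

We start from a pilot estimator of $\sigma$. Put $K=\lfloor\frac12\log_2N\rfloor$ and $\ell_k=2^k/N$. Let $b$ be the largest multiple of $\ell_K$ in $[0,1]$. Divide $(0,b]$ into intervals $I$ of length $\ell_k$, and set
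$$\hat\sigma^{(k)}=\sqrt{\pi/2}\;\ell_k^{-H}|X(I)|\ \text{ on } I,\qquad \hat\sigma=\frac1K\sum_{k=0}^{K-1}\hat\sigma^{(k)} .$$
On $(b,1]$ put $\hat\sigma=0$.

Next let $n=\lceil\log\log N\rceil$. Divide $(0,1]$ at the points $\lfloor iN/n\rfloor/N$ into intervals $J_1,\dots,J_n$. Define
$$x_i=|J_i|,\qquad y_i=X(J_i),\qquad \hat\Gamma_{ij}=\langle\hat\sigma1_{J_i},\hat\sigma1_{J_j}\rangle_H,\qquad \tilde\mu_N=\frac{x^\top\hat\Gamma^{-1}y}{x^\top\hat\Gamma^{-1}x},$$
with $\tilde\mu_N=0$ if $\hat\Gamma$ is singular.

**Theorem 5.1.** *Assume (D), with $H\in(1/2,1)$ known.*

*(a) If $\sigma\in\mathcal H^\alpha$, no estimator is consistent at two different values of $\mu$, even if it may depend on $\sigma$.*

*(b) If $\sigma\notin\mathcal H^\alpha$, then $\tilde\mu_N\to\mu$ in probability for every $\mu$.*

*Proof.* (a) Under $\mu$ and $\mu'$ the returns have the same covariance, and their means differ by $(\mu-\mu')\mathbf 1/N$. For $g=\sum g_k1_{I_k}$,
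$$\Big|\sum_k g_k/N\Big|\le\|g\sigma\|_H\|1/\sigma\|_* .$$
The Mahalanobis distance between the two Gaussian laws is thus at most $|\mu-\mu'|\,\|1/\sigma\|_*$ for every $N$. No sequence of tests separates them.

(b) Define $\Gamma$ like $\hat\Gamma$, with $\sigma$ in place of $\hat\sigma$. Lemma 5.1 below and (3.1) give $\|\hat\Gamma-\Gamma\|=O_P(n/\sqrt{\log N})$. Lemma 7.1(c) and $\|1_J\|_*\le C$ give $\|\Gamma^{-1}\|\le Cn^3$. Hence $\|\hat\Gamma^{-1}-\Gamma^{-1}\|\to0$ in probability.

Also $|x|\le1$, $|y|=O_P(1)$ and $x^\top\Gamma^{-1}x\ge\|\sigma\|_H^{-2}$. So $\tilde\mu_N$ differs by $o_P(1)$ from the generalized least squares estimator based on $\Gamma$. That estimator is unbiased, with variance
$$\min\Big\{\|g\sigma\|_H^2:\ g\text{ constant on each }J_i,\ \int g=1\Big\}. \tag{5.1}$$
Since $\|1/\sigma\|_*=\infty$, for every $\varepsilon>0$ there is $g\in L^2$ with $\int g=1$ and $\|g\sigma\|_H<\varepsilon$. Averaging $g$ over the $J_i$ preserves its integral, and these averages converge to $g$ in $L^2$. Therefore (5.1) tends to zero. ∎

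**Lemma 5.1.** *Under (D), $\mathbb E\|\hat\sigma-\sigma\|_H\le C(\log N)^{-1/2}$.*

*Proof.* The interval $(b,1]$ contributes $O(N^{-H/2})$, so we work on $(0,b]$. The drift changes $\hat\sigma^{(k)}$ by at most $C|\mu|\ell_k^{1-H}$, and $\ell_k\le N^{-1/2}$, so we may take $\mu=0$. Then $\hat\sigma^{(k)}$ has mean $p_k=\ell_k^{-H}\|\sigma1_I\|_H$ on $I$.

For two intervals $d$ steps apart, the covariance of the values of $\hat\sigma^{(k)}$ is at most $C(1+d)^{2H-2}$ in absolute value, by (G3) of the Appendix. Thus
$$\mathbb E\|\hat\sigma^{(k)}-p_k\|_H^2\le C\ell_k^{2H-1}\sum_{0\le d\le1/\ell_k}(1+d)^{4H-4}\le CN^{-c}.$$

Let $\Pi_k$ average over the intervals of length $\ell_k$, for every integer $k\le K$, including negative $k$. Lemma 7.1(a) gives $\|\Pi_k\sigma-\sigma\|_H\le C\ell_k^\alpha$. It remains to compare $p_k$ with $\Pi_k\sigma$.

Put $d_j=(\Pi_{j-1}-\Pi_j)\sigma$, so that $\sigma-\Pi_k\sigma=\sum_{j\le k}d_j$. On $I$, the triangle inequality and Lemma 7.1(a) give
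$$|p_k-\Pi_k\sigma|\le\ell_k^{-H}\|(\sigma-\Pi_k\sigma)1_I\|_H\le C\ell_k^{-H}\sum_{j\le k}\ell_j^\alpha\|d_j1_I\|_2 .$$
By Cauchy–Schwarz,
$$\|p_k-\Pi_k\sigma\|_2^2\le C\sum_{j\le k}2^{-\alpha(k-j)}\|d_j\|_2^2 .$$
The $d_j$ are orthogonal, so the sum over $k$ is at most $C\|\sigma\|_2^2$. The average of the $K$ differences therefore has $L^2$ norm at most $C/\sqrt K$. Now use (3.1). ∎

### 5.2. Rough $\sigma_t$: the lower bound

**Theorem 5.2.** *Assume (R), with $H\in(1/2,1)$ and $0<\beta<H-1/2$. For every $\varepsilon>0$ there is $c>0$ such that, for all $N$, all $\mu_0$ and every estimator $\hat\mu$ based on the returns,*
$$\sup_{|\mu-\mu_0|\le\delta_N}\mathbb P_\mu\big(|\hat\mu-\mu|>c\,\delta_N\big)\ge1-\varepsilon .$$
*The estimator may use $H,\beta,\nu$ and $z_0$.*

*Proof.* Let $\varphi$ be smooth and compactly supported on $\mathbb R^N$, with $|\varphi|\le1$. We shall prove
$$\Big|\frac d{d\mu}\mathbb E\varphi(\eta)\Big|\le C/\delta_N. \tag{5.2}$$
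This bounds the total variation distance between the laws of $\eta$ at $\mu$ and $\mu'$ by $C|\mu-\mu'|/\delta_N$.

To deduce the theorem, take the $m$ points $\mu_i=\mu_0+3ic\delta_N$, $0\le i<m$. The events $\{|\hat\mu-\mu_i|\le c\delta_N\}$ are disjoint, so one of them has probability at most $1/m$ under $\mu_0$. Under its own $\mu_i$ it has probability at most $1/m+Cmc$. Choose $m$ large and then $c$ small, and apply Lemma 3.1.

We turn to (5.2). Put
$$g_j=\mathbb E[\partial_j\varphi(\eta)\mid Z],\qquad g_{jkl}=\mathbb E[\partial_j\partial_k\partial_l\varphi(\eta)\mid Z],\qquad g=\sum_jg_j1_{I_j}.$$
The derivative in (5.2) is $\mathbb E\int_0^1g$. By (G1),
$$\|\sigma g\|_H\le1,\qquad \|(g_{jkl})\|_{\Sigma^{\otimes3}}\le\sqrt6. \tag{5.3}$$

We split the volatility at the scale $h=N^{-1/(1+2\beta)}$, for which $\delta_N=h^{\alpha-\beta}$. The process $\nu W$ has spectral density $f(\lambda)=c|\lambda|^{-1-2\beta}$. Cutting its spectral representation at $|\lambda|=1/h$ gives
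$$\nu W_t=Z^{\rm lo}_t+\zeta_t-\zeta_0 .$$
Here $\zeta$ is stationary and independent of $Z^{\rm lo}$, with covariance $\rho(t)=\int_{|\lambda|>1/h}e^{i\lambda t}f(\lambda)\,d\lambda$. Set
$$Z^\sharp_t=\zeta_t-\zeta_0\,\rho(t)/\rho(0),\qquad Z^\flat=Z-Z^\sharp .$$
These two processes are independent, and $Z^\sharp$ has covariance $R(s,t)=\rho(s-t)-\rho(s)\rho(t)/\rho(0)$.

We have $\rho(0)\asymp h^{2\beta}$. By Plancherel's theorem and $|\rho|\le\rho(0)$, uniformly in $s$,
$$\|R(s,\cdot)\|_2^2\le Ch^{1+4\beta},\qquad [R(s,\cdot)]^2\le Ch^{1+4\beta-2\alpha}. \tag{5.4}$$
The same bounds hold for $\rho$.

Define
$$\mathcal E_t(\tau)=\exp\big(\tau Z^\sharp_t-\tfrac12\tau^2R(t,t)\big),\qquad u_t=\exp\big(-Z^\flat_t-\tfrac12R(t,t)\big).$$
Since $\sigma_tu_t=\mathcal E_t(1)$,
$$\mathbb E\int_0^1g=\mathbb E\int_0^1(\sigma g)\,u-\int_0^1\mathbb E\big[g(t)(\mathcal E_t(1)-1)\big]\,dt. \tag{5.5}$$
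By (5.3), the first term is at most $\mathbb E\|u\|_*$ in absolute value. Lemma 5.2 bounds this by $C/\delta_N$.

For the second term, regard $g_j$ as a function of the path $Z$. The Cameron–Martin formula for $Z^\sharp$ gives
$$\mathbb E[g_j(Z)\mathcal E_t(\tau)]=\mathbb E\,g_j(Z+\tau R(t,\cdot)).$$
By (G2), the derivative of $g_j$ in a continuous direction $\psi$ is
$$\sum_{k,l}g_{jkl}\langle\psi\sigma1_{I_k},\sigma1_{I_l}\rangle_H .$$
Differentiate in $\tau$, undo the shift, and integrate over $\tau\in[0,1]$ and $t\in I_j$. The last integral in (5.5) becomes $\mathbb E\sum_{j,k,l}g_{jkl}A_{jkl}$, where
$$A_{jkl}=\langle b_j\sigma1_{I_k},\sigma1_{I_l}\rangle_H,\qquad b_j(s)=\int_{I_j}a_tR(t,s)\,dt,\qquad a_t=\int_0^1\mathcal E_t(\tau)\,d\tau .$$
By (5.3) it is at most $\sqrt6\,\mathbb E\|A\|_{(\Sigma^{-1})^{\otimes3}}$ in absolute value. Lemma 5.3 bounds this by $C/\delta_N$, which proves (5.2). ∎

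**Lemma 5.2.** $\mathbb E\|u\|_*^2\le Ch^{2\beta-2\alpha}$.

*Proof.* The Gaussian variables $\log u_t$ have bounded means and variances. Hence $\mathbb Eu_t^2\le C$, and
$$\mathbb E|u_s-u_t|^2\le C\,\mathbb E|Z^{\rm lo}_s-Z^{\rm lo}_t|^2+C|\rho(s)-\rho(t)|^2/\rho(0).$$
The first term is at most $C\min(|s-t|^{2\beta},\,h^{2\beta-2}|s-t|^2)$. Its integral against $|s-t|^{-2H}$ is at most $Ch^{2\beta-2\alpha}$, because $\beta<\alpha$. By (5.4), the second term contributes at most $Ch^{1+2\beta-2\alpha}$. Apply (3.2). ∎

**Lemma 5.3.** $\mathbb E\|A\|^2_{(\Sigma^{-1})^{\otimes3}}\le Ch^{2\beta-2\alpha}$.

*Proof.* Put $\tilde b(s)=\Sigma^{-1/2}b(s)$ and $\Theta=(\sup\sigma/\inf\sigma)^2$. All moments of $\Theta$ are finite. We treat the three indices of $A$ in turn.

In the index $l$, the $\Sigma^{-1}$-norm of $(\langle\psi,\sigma1_{I_l}\rangle_H)_l$ is the norm of an orthogonal projection of $\psi$. It is therefore at most $\|\psi\|_H$. In the index $k$, Lemma 7.1(c) gives $\|\Sigma^{-1}\|\le CN^{2H}/\inf\sigma^2$. Together with (3.1), these yield
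$$\|A\|^2_{(\Sigma^{-1})^{\otimes3}}\le\|\Sigma^{-1}\|\sum_{j,k}\|\tilde b_j\sigma1_{I_k}\|_H^2\le CN\Theta\int_0^1b(s)^\top\Sigma^{-1}b(s)\,ds. \tag{5.6}$$

For the index $j$, let $\Pi$ average over the cells $I_j$, and put $\theta=a/\Pi\sigma$. Lemma 7.1(c) gives
$$b(s)^\top\Sigma^{-1}b(s)\le\|\Pi(\theta R_s)\|_*^2,\qquad R_s=R(s,\cdot).$$
The increments of $Z^\sharp$ have variance at most that of the increments of $Z$. So for each fixed $p$,
$$\|\theta_t\|_{L^p}\le C,\qquad \|\theta_t-\theta_{t'}\|_{L^p}\le C(|t-t'|+1/N)^\beta .$$
Insert
$$|\theta_tR_s(t)-\theta_{t'}R_s(t')|\le\theta_t|R_s(t)-R_s(t')|+|R_s(t')|\,|\theta_t-\theta_{t'}|$$
into Lemma 7.1(b). Since $\int_0^1(|t-t'|+1/N)^{2\beta-2H}dt\le CN^{2\alpha-2\beta}$, Hölder's inequality and (5.4) give
$$\mathbb E\big[\Theta\|\Pi(\theta R_s)\|_*^2\big]\le C[R_s]^2+CN^{2\alpha-2\beta}\|R_s\|_2^2\le Ch^{1+4\beta}\big(h^{-2\alpha}+N^{2\alpha-2\beta}\big).$$
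Now $(\alpha-\beta)(1+2\beta)\le\alpha$, so $N^{2\alpha-2\beta}\le h^{-2\alpha}$. Finally $Nh^{1+4\beta}=h^{2\beta}$, and (5.6) gives the claim. ∎

### 5.3. Rough $\sigma_t$: an estimator attaining the bound

In this subsection put
$$L=2\lceil N^{2\beta/(1+2\beta)}\rceil,\qquad h=L/N,\qquad \epsilon=h^\beta,\qquad n=\lfloor1/(4h)\rfloor .$$
Then
$$L\asymp\epsilon^{-2},\qquad N^{-\beta}=o(\epsilon),\qquad h^\alpha/\epsilon\asymp\delta_N\to0. \tag{5.7}$$
On the block $J_i=((i-1)h,ih]$, $1\le i\le4n$, estimate the volatility by
$$s_i^2=\frac{2N^{2H}}{(4-2^{2H})L}\sum_{k:\,I_{2k}\subset J_i}(\eta_{2k}-\eta_{2k-1})^2 .$$
The drift cancels in these differences. For a trial value $m$ of the drift, define
$$V_i(m)=\frac{X(J_i)-mh}{s_i},\qquad w_j=\log\frac{s_{2j-1}}{s_{2j}},$$
$$U_j(m)=w_j\big(V_{2j}(m)-V_{2j-1}(m)\big),\qquad T_j(m)=V_{2j}(m)+V_{2j-1}(m).$$
Let $\mathsf U_1,\mathsf T_1$ be the sums over $1\le j\le n$, and $\mathsf U_2,\mathsf T_2$ the sums over $n<j\le2n$.

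A wrong value of $m$ makes the normalized returns correlate with changes in volatility, and $\mathsf U_b$ detects this. But $\mathsf U_b$ also contains a multiple of the increment of $B$ over its half of the interval. The same increment dominates $\mathsf T_b$, so we cancel it with a determinant:
$$q(m)=\mathsf U_1(m)\mathsf T_2(m)-\mathsf U_2(m)\mathsf T_1(m).$$
This is a polynomial of degree at most two. Let $\hat\mu_N$ be a real root of smallest absolute value, or $0$ if there is none. The constant in $s_i$ does not affect the roots, so $\hat\mu_N$ uses $\beta$ but not $H$, $\nu$ or $z_0$.

**Theorem 5.3.** *Assume (R), with $H\in(1/2,3/4)$ and $0<\beta<H-1/2$. For every $M<\infty$,*
$$\lim_{x\to\infty}\limsup_{N\to\infty}\sup_{|\mu|\le M}\mathbb P_\mu\big(|\hat\mu_N-\mu|>x\,\delta_N\big)=0 .$$
*Together with Theorem 5.2, this makes $\delta_N$ the minimax rate.*

We write $\mathcal O(a_N)$ for a random variable whose $L^p$ norm is $O(a_N)$ for every fixed $p$. An omitted argument means $m=\mu$. Then $V_i,U_j,T_j$ do not depend on $\mu$. Let $\bar Z_i$ be the mean of $Z$ over $J_i$, and put
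$$\xi_i=\log s_i-\bar Z_i,\qquad \Delta=\bar Z_1-\bar Z_2,\qquad w=w_1=\Delta+\xi_1-\xi_2 .$$
By self-similarity, $\Delta$ is Gaussian with $\mathbb E\Delta^2=c_1\epsilon^2$ for a constant $c_1>0$.

*Proof.* Multiplying $\sigma$ by a constant leaves $U_j$ and $T_j$ unchanged. They are therefore functions of the increments of $(B,W)$ on $P_j=J_{2j-1}\cup J_{2j}$, the same functions for every $j$. They change sign with $B$.

By Lemma 5.5, $w=\mathcal O(\epsilon)$ and
$$V_i=e^{-\xi_i}\int_{J_i}e^{Z-\bar Z_i}\,dB=B(J_i)+\mathcal O(\epsilon h^H).$$
Hence $U_1=\mathcal O(\epsilon h^H)$ and $T_1=B(P_1)+\mathcal O(\epsilon h^H)$. Let $G_b$ be the increment of $B$ over $(2(b-1)nh,\,2bnh]$, for $b=1,2$. Lemma 5.4(b) gives deterministic numbers $c_U=O(\epsilon)$ and $c_T=1+O(\epsilon)$ such that
$$\mathsf U_b=c_UG_b+O_P(\epsilon h^\alpha),\qquad \mathsf T_b=c_TG_b+O_P(h^\alpha). \tag{5.8}$$

Next, $\mathsf U_b(\mu+x)=\mathsf U_b-x\mathsf D_b$ and $\mathsf T_b(\mu+x)=\mathsf T_b-x\mathsf E_b$. With sums over half $b$,
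$$\mathsf D_b=h\sum_jw_j\big(s_{2j}^{-1}-s_{2j-1}^{-1}\big),\qquad \mathsf E_b=h\sum_j\big(s_{2j}^{-1}+s_{2j-1}^{-1}\big).$$
Put $\mathcal I_b=\int_{(b-1)/2}^{b/2}dt/\sigma_t$. By Lemma 5.5, $\mathsf E_b\to\mathcal I_b$ in probability, and
$$\mathsf D_b=h\sum_jw_j^2/\sigma_{2jh}+\mathcal O(\epsilon^3).$$
Consider the positive measure that puts mass $2h\epsilon^{-2}w_j^2$ at $2jh$. By Lemma 5.4(a), its mass on any fixed interval is $\epsilon^{-2}\mathbb Ew^2$ times the length, up to $o_P(1)$. Approximating the continuous function $1/\sigma$ uniformly by step functions gives
$$\mathsf D_b=\tfrac12\mathbb E[w^2]\,\mathcal I_b+o_P(\epsilon^2). \tag{5.9}$$

Write $q(\mu+x)=q_0-q_1x+q_2x^2$. The coefficients do not depend on $\mu$. The leading terms in (5.8) and (5.9) cancel in the determinants, so
$$q_0=O_P(\epsilon h^\alpha),\qquad q_2=\mathsf D_1\mathsf E_2-\mathsf D_2\mathsf E_1=o_P(\epsilon^2).$$
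Lemma 5.6 shows that $c_U=O(\epsilon^2)$, and (5.7) gives $\epsilon h^\alpha=o(\epsilon^2)$. Thus
$$\begin{aligned}q_1&=\mathsf D_1\mathsf T_2-\mathsf D_2\mathsf T_1+\mathsf U_1\mathsf E_2-\mathsf U_2\mathsf E_1\\&=\big(\tfrac12\mathbb Ew^2-c_U\big)(\mathcal I_1G_2-\mathcal I_2G_1)+o_P(\epsilon^2).\end{aligned}$$
By Lemma 5.6 again,
$$\epsilon^{-2}q_1\to\tfrac12c_1\big(\mathcal I_1(B_1-B_{1/2})-\mathcal I_2B_{1/2}\big)\quad\text{in probability}.$$
Given $Z$, this limit is a nondegenerate Gaussian variable, so it is almost surely nonzero.

With probability tending to one, $4|q_0q_2|<q_1^2$. On that event there is a real root with $|x|\le2|q_0/q_1|=O_P(\delta_N)$. Any other root has $|x|\ge|q_1/(2q_2)|$, which tends to infinity in probability. With probability tending to one, the first root is therefore selected for all $|\mu|\le M$. ∎

**Lemma 5.4.** *Let $H<3/4$, and let $h>0$ be arbitrary. Let $F$ be a square-integrable function of the increments of $(B,W)$ on $P_1=(0,2h]$. Let $F_j$ be the same function of the increments on $P_j=(2(j-1)h,2jh]$. The following hold for sums over $n$ consecutive indices.*

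*(a) $\operatorname{Var}\sum_jF_j\le Cn^{2H}\|F\|_{L^2}^2$.*

*(b) Suppose that $F$ changes sign with $B$, and put*
$$c_F=\frac1{2h}\,\frac d{d\tau}\Big|_{\tau=0}\mathbb EF\big((B_t+\tau t)_t,W\big).$$
*Then $|c_F|\le Ch^{-H}\|F\|_{L^2}$ and*
$$\Big\|\sum_j\big(F_j-c_FB(P_j)\big)\Big\|_{L^2}\le C\sqrt n\,\|F\|_{L^2}.$$

*Proof.* By self-similarity we may take $2h=1$. By Lemma 7.2 and $\beta<H$, the Gaussian spaces generated by the increments of $(B,W)$ on $P_i$ and $P_j$ have maximal correlation at most
$$r_d=\min\big(1,\,C(1+d)^{2H-2}\big),\qquad d=|i-j| .$$
By (G3), the chaos components of order $k$ have correlation at most $r_d^k$. Summing $r_{|i-j|}$ gives (a).

In (b) there is no constant term. The components of order at least two contribute at most $Cn\|F\|_{L^2}^2$ to the variance, since $\sum_dr_d^2<\infty$.

By oddness, the first-order component is a Wiener integral $\int f\,dB$ over $P_1$, with $f$ in the completion of the step functions. The functional $f\mapsto\int f$ is bounded by (7.1), and the Cameron–Martin formula identifies $\int f$ with $c_F$. This proves the bound on $c_F$. Finally, $f-c_F1_{P_1}$ has integral zero. By Lemma 7.2, the covariances of its shifted Wiener integrals are $O((1+d)^{2H-3})\|F\|_{L^2}^2$, which is summable. ∎

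**Lemma 5.5.** *Under the assumptions of Theorem 5.3, $\xi_i=\mathcal O(\epsilon)$, $e^{\pm\xi_i}=\mathcal O(1)$ and $\mathbb E[\xi_i\mid Z]=\mathcal O(\epsilon^2+N^{-\beta})$.*

*Proof.* Let $\omega$ be the oscillation of $Z$ on $J_i$. By self-similarity and Fernique's theorem, $\omega=\mathcal O(\epsilon)$ and $e^\omega=\mathcal O(1)$. Write
$$\Lambda=e^{2\xi_i}=\frac2L\sum_k\chi_k^2,\qquad \chi_k=\frac{N^H}{\sqrt{4-2^{2H}}}\int e^{Z-\bar Z_i}(1_{I_{2k}}-1_{I_{2k-1}})\,dB .$$
Given $Z$, the $\chi_k$ are centered Gaussian, and
$$|\operatorname{Cov}(\chi_k,\chi_l\mid Z)|\le Ce^{2\omega}(1+|k-l|)^{2H-2}. \tag{5.10}$$
Since $4H-4<-1$, it follows that $\operatorname{Var}(\Lambda\mid Z)\le Ce^{4\omega}/L$. Moments in the second chaos are equivalent, so $\Lambda-\mathbb E[\Lambda\mid Z]=\mathcal O(\epsilon)$.

The oscillation of $Z$ over two cells is $\mathcal O(N^{-\beta})$, and $\|1_{I_{2k}}-1_{I_{2k-1}}\|_H^2=(4-2^{2H})N^{-2H}$. Therefore
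$$\mathbb E[\Lambda\mid Z]=\frac1h\int_{J_i}e^{2(Z_t-\bar Z_i)}dt+\mathcal O(N^{-\beta})=1+\mathcal O(\epsilon^2+N^{-\beta}).$$

Apply Lemma 7.1(c), with $\sigma$ replaced outside $J_i$ by one of its values on $J_i$. It shows that the conditional covariance matrix of $(\chi_k)$ is at least $ce^{-2\omega}$ times the identity. So $\Lambda$ dominates $ce^{-2\omega}/L$ times a chi-squared variable with $L/2$ degrees of freedom. Hence $1/\Lambda=\mathcal O(1)$. The inequality $0\le\Lambda-1-\log\Lambda\le(\Lambda-1)^2/\Lambda$ finishes the proof. ∎

**Lemma 5.6.** *Under the assumptions of Theorem 5.3, $\tfrac12\mathbb Ew^2-c_U=\tfrac12c_1\epsilon^2+o(\epsilon^2)$.*

*Proof.* A dot denotes the derivative at $\tau=0$ under the shift $B_t\mapsto B_t+\tau t$. Then $c_U=\mathbb E\dot U_1/(2h)$. To justify differentiation under the expectation, condition on $Z$. The statistic is a function of a nondegenerate Gaussian vector, smooth off two subspaces of codimension $L/2$. It and its gradient are square integrable for large $L$.

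The variable $\dot\chi_k$ depends only on $Z$. It is $\mathcal O(N^{H-1-\beta})$, because it involves the difference of the integrals of $\sigma$ over adjacent cells. By (5.10),
$$\dot\Lambda=\frac4L\sum_k\chi_k\dot\chi_k=\mathcal O(L^{H-1}N^{H-1-\beta}).$$
The same bound holds for $\dot\xi_i=\dot\Lambda/(2\Lambda)$. Since $V_i=\mathcal O(h^H)$, every product $V_i\dot\xi_{i'}$ is $\mathcal O(hL^{2H-2}N^{-\beta})$. This bound is $o(h\epsilon^2)$, by (5.7) and $H<3/4$.

Moreover,
$$\dot V_i+V_i\dot\xi_i=e^{-\xi_i}\int_{J_i}e^{Z_t-\bar Z_i}dt=h\big(1-\xi_i+\mathcal O(\epsilon^2)\big).$$
Substituting in $\dot U_1=\dot w(V_2-V_1)+w(\dot V_2-\dot V_1)$ gives
$$c_U=\tfrac12\mathbb E[w(\xi_1-\xi_2)]+o(\epsilon^2).$$
Thus $\tfrac12\mathbb Ew^2-c_U=\tfrac12\mathbb E[w\Delta]+o(\epsilon^2)$. The last assertion of Lemma 5.5 gives $\mathbb E[\xi_i\Delta]=o(\epsilon^2)$. Hence $\mathbb E[w\Delta]=c_1\epsilon^2+o(\epsilon^2)$. ∎

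## 6. Conclusions

Take a deterministic volatility between positive constants, and a constant drift different from $r$. The risk-neutral construction of Lahiri and Sen then works precisely up to Sobolev regularity $H-1/2$. For rougher volatility it fails, and discrete prices on a fixed interval determine the drift. Under (R), with known $\beta<H-1/2$ and $1/2<H<3/4$, the optimal rate is $\delta_N$.

### 6.1. Future directions

1. We have not determined the rate at $\beta=H-1/2$, or shown that $\delta_N$ is attained for $H\ge3/4$.
2. The upper bound averages over the volatility path. A rate uniform over a class of deterministic rough volatilities would need a different argument, because $c_U$ would vary from block to block.
3. It would be useful to adapt to an unknown $\beta$, and to allow dependence between $W$ and $B$.

### 6.2. Comments

**Why does quadratic variation miss the drift?** A constant drift changes $N^{2H-1}\sum\eta_k^2$ by $O_P(N^{2H-2})$. For $H<3/4$ this is negligible in the central limit theorem of Lahiri and Sen. The drift shows in the joint behaviour of returns and local volatility.

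**Is the lower bound due to the unknown volatility?** Yes. In the setting of Theorem 5.3, suppose that the path of $\sigma$ is given. Let $m_k$ be its mean on $I_k$, and put
$$d_j=m_{2j}^{-1}-m_{2j-1}^{-1},\qquad D=N^{-1}\sum_jd_j^2,\qquad \check\mu=D^{-1}\sum_jd_j\Big(\frac{\eta_{2j}}{m_{2j}}-\frac{\eta_{2j-1}}{m_{2j-1}}\Big).$$
The error is $D^{-1}\int f\,dB$, where $f$ has mean zero on each pair of cells and $\|f\|_2^2\le2\Theta D$. By Lemma 7.1(a), the error is $O_P(N^{-\alpha}D^{-1/2})$. Lemma 5.4(a), applied to $\log^2(m_{2j}/m_{2j-1})$, gives $D^{-1}=O_P(N^{2\beta})$. So $\check\mu-\mu=O_P(N^{-(H-1/2-\beta)})$, which is polynomially faster than $\delta_N$.

## 7. Appendix

### 7.1. Gaussian facts

We use three standard facts; see Janson (1997). For a tensor $t$ of order $k$ and a positive matrix $\Sigma$, write $\|t\|^2_{\Sigma^{\otimes k}}=\langle t,\Sigma^{\otimes k}t\rangle$. Let $\eta$ be Gaussian with covariance $\Sigma$, and let $\varphi$ be smooth with compact support.

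**(G1)** The Hermite expansion gives $\sum_{k\ge0}\|\mathbb E\nabla^k\varphi(\eta)\|^2_{\Sigma^{\otimes k}}/k!=\mathbb E\varphi(\eta)^2$.

**(G2)** If $\Sigma$ varies with derivative $\Sigma'$ and the mean is fixed, then $\mathbb E\varphi(\eta)$ has derivative $\frac12\sum_{k,l}\Sigma'_{kl}\,\mathbb E\partial_k\partial_l\varphi(\eta)$.

**(G3)** Suppose that two subspaces of a Gaussian Hilbert space have maximal correlation at most $r$. Then their chaoses of order $k$ have maximal correlation at most $r^k$. Chaoses of different orders are orthogonal.

### 7.2. Step functions

**Lemma 7.1.** *(a) If $f$ has mean zero on each interval of a partition of mesh at most $\ell$, then $\|f\|_H\le C\ell^\alpha\|f\|_2$.*

*(b) If $\Pi$ averages over the cells $I_k$, then*
$$\|\Pi F\|_*^2\le C\|F\|_2^2+C\iint\frac{|F(s)-F(t)|^2}{(|s-t|+1/N)^{2H}}\,ds\,dt\le CN^{2\alpha}\|F\|_2^2 .$$

*(c) Let $\sigma$ satisfy (D), let $(J_i)$ be a finite partition into intervals, and put $\Gamma_{ij}=\langle\sigma1_{J_i},\sigma1_{J_j}\rangle_H$. Then*
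$$x^\top\Gamma^{-1}x\le\Big\|\sum_i\frac{x_i1_{J_i}}{\int_{J_i}\sigma}\Big\|_*^2 .$$
*In particular, $\|\Sigma^{-1}\|\le CN^{2H}/\inf\sigma^2$.*

*Proof.* (a) Let $\bar u$ denote the interval averages of $u$. On each interval $J$,
$$\int_J|u-\bar u|^2=\frac1{2|J|}\iint_{J^2}|u(s)-u(t)|^2\,ds\,dt .$$
Hence $\|u-\bar u\|_2\le\ell^\alpha[u]$. Take $u(s)=H(2H-1)\int f(t)|s-t|^{2H-2}dt$, for which $\|u\|_*\le\|f\|_H$. Then
$$\|f\|_H^2=\int f(u-\bar u)\le C\ell^\alpha\|f\|_2\|f\|_H .$$

(b) For $j\ne k$, the squared difference of the two cell averages is at most $N^2\int_{I_j}\int_{I_k}|F(s)-F(t)|^2$. Also
$$\int_{I_j}\int_{I_k}|s-t|^{-2H}\,ds\,dt\le CN^{-2}(|j-k|/N)^{-2H},$$
which holds for adjacent cells too because $2H<2$. On $I_j\times I_k$ we have $|s-t|+1/N\le3|j-k|/N$. Sum over $j\ne k$ and use (3.2). The last bound follows from $\int_0^1(|s-t|+1/N)^{-2H}ds\le CN^{2\alpha}$.

(c) Let $u$ be the step function in the statement, and let $g=\sum y_i1_{J_i}$. Then
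$$x^\top y=\int(\sigma g)u\le(y^\top\Gamma y)^{1/2}\|u\|_* .$$
Take the supremum over $y$. For the cells $I_k$, combine this with (b) and $\|u\|_2^2\le N|x|^2/\inf\sigma^2$. ∎

### 7.3. Distant increments of fBm

**Lemma 7.2.** *Let $G$ be an fBm of index $\gamma\in(0,1)$. For step functions $f,g$ on $(0,1]$, write $\|f\|_\gamma$ for the standard deviation of $\int f\,dG$. For $d\ge2$,*
$$\Big|\operatorname{Cov}\Big(\int f(t)\,dG_t,\int g(t-d)\,dG_t\Big)\Big|\le Cd^{2\gamma-2}\|f\|_\gamma\|g\|_\gamma .$$
*If $\int f=0$, the factor $d^{2\gamma-2}$ can be replaced by $d^{2\gamma-3}$. Both bounds extend by continuity to the completion of the step functions.*

*Proof.* The norm $\|f\|_\gamma$ is a multiple of the homogeneous Sobolev norm of order $1/2-\gamma$. Any $\phi\in C^1[0,1]$ has a compactly supported extension whose norm of order $\gamma-1/2$ is at most $C\|\phi\|_{C^1}$. Therefore
$$\Big|\int f\phi\Big|\le C\|f\|_\gamma\|\phi\|_{C^1}. \tag{7.1}$$
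The covariance equals $\int f\Phi$, where
$$\Phi(s)=\gamma(2\gamma-1)\int_0^1g(t)(d+t-s)^{2\gamma-2}\,dt .$$
Applying (7.1) in $t$ gives $|\Phi|\le Cd^{2\gamma-2}\|g\|_\gamma$ and $|\Phi'|\le Cd^{2\gamma-3}\|g\|_\gamma$. Apply (7.1) again in $s$. If $\int f=0$, first replace $\Phi$ by $\Phi-\Phi(0)$. ∎

## References

- Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22.
- Chong, C., Delerue, T. and Mies, F. (2022). Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.
- Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. and Szymanski, G. (2022). Statistical inference for rough volatility: minimax theory. arXiv:2210.01214.
- Ciesielski, Z., Kerkyacharian, G. and Roynette, B. (1993). Quelques espaces fonctionnels associés à des processus gaussiens. *Studia Math.* 107.
- Decreusefond, L. and Üstünel, A. S. (1999). Stochastic analysis of the fractional Brownian motion. *Potential Anal.* 10.
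- Di Nezza, E., Palatucci, G. and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.* 136.
- Elliott, R. J. and van der Hoek, J. (2003). A general fractional white noise theory and applications to finance. *Math. Finance* 13.
- Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018). Volatility is rough. *Quant. Finance* 18.
- Gloter, A. and Yoshida, N. (2025). Drift estimation for rough processes under small noise asymptotic: QMLE approach. arXiv:2510.09028.
- Hu, Y. and Nualart, D. (2010). Parameter estimation for fractional Ornstein–Uhlenbeck processes. *Statist. Probab. Lett.* 80.
- Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- Kleptsyna, M. L. and Le Breton, A. (2002). Statistical analysis of the fractional Ornstein–Uhlenbeck type process. *Stat. Inference Stoch. Process.* 5.
- Lahiri, A. and Sen, R. (2017). Fractional Brownian markets with time-varying volatility and high-frequency data. arXiv:1707.06416. Published in *Econometrics and Statistics* (2020), 91–107.
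- Merton, R. C. (1980). On estimating the expected return on the market. *J. Financial Econ.* 8.
- Robinson, P. M. (1994). Semiparametric analysis of long-memory time series. *Ann. Statist.* 22.
- Strichartz, R. S. (1967). Multipliers on fractional Sobolev spaces. *J. Math. Mech.* 16.
- Takabatake, T. (2022). Quasi-likelihood analysis of fractional Brownian motion with constant drift under high-frequency observations. arXiv:2206.05126.
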